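# Globally Efficient Self-Consistent Conformal Prediction: Matching the Best Schedule Without Finding It

Claude

*Autonomous unpublished manuscript*

## Abstract

When prediction sets guide treatment, the threshold used at one stage changes the patients seen at every later stage. Self-consistent conformal prediction chooses these thresholds greedily, because a joint search over $K$ thresholds and $T$ stages has $K^T$ candidates. We determine the cost of global efficiency. The greedy schedule can be wider than the best one by any factor, and approximating the best schedule is NP-hard even when all importance weights are at most 8. Nevertheless, for any fixed overlap and accuracy, its performance can be attained in polynomial time. From logged trajectories alone, we construct a patient-adaptive rule that has finite-sample coverage at every stage and average size within $\varepsilon$ of the best schedule. No model of outcomes or transitions is required. The method solves a semidefinite relaxation and deploys the solution without rounding it, although the solution need not correspond to any distribution over schedules. We also obtain a tradeoff between computation and sample size, and show that its exponent is optimal, up to a constant factor, among statistical query algorithms.

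## 1 Introduction

Conformal prediction turns a fitted model into prediction sets by calibrating a threshold on a nonconformity score (Vovk et al., 2005). Under a fixed distribution, efficiency needs no separate attention: the smallest valid threshold gives the smallest valid sets.

Sequential care is different. Anonymous (2027) consider clinicians who react to the displayed set, so that a schedule $\boldsymbol q=(q_0,\dots,q_{T-1})$ induces its own trajectory law $P_{\boldsymbol q}$. With $R_t$ denoting the stage-$t$ score, the requirement is

$$\mathrm{Cov}_t(\boldsymbol q):=P_{\boldsymbol q}\{R_t\le q_t\}\ge 1-\alpha,\qquad t=0,\dots,T-1.\tag{1}$$

Their method, SCCP, estimates (1) by importance weighting. It then selects, one stage at a time, the feasible threshold whose current sets are smallest. They prove asymptotic coverage, but give no guarantee on size.

The difficulty is that a slightly wider set today may prompt a treatment that makes the patient predictable for days. The most informative reliable schedule therefore solves a joint problem,

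$$\min_{\boldsymbol q}\ \mathrm{Size}(\boldsymbol q)\quad\text{subject to (1)},\tag{2}$$

where $\mathrm{Size}$ is the expected set size under $P_{\boldsymbol q}$, averaged over stages. This leads to two questions. *(i) Can the value of (2) be attained before deployment without an exponential search? (ii) How much historical data does avoiding that search require?*

The first question appears to have a negative answer, since (2) is hard even to approximate. But attaining the value of (2) does not require a solution of (2). Under overlap, the treatments of one patient carry little information about the schedule. A sum-of-squares relaxation can therefore imitate a random schedule for the whole of that patient's stay.

The answer to the second question is governed by one integer. If $\Lambda$ bounds the cumulative squared Hellinger distance between the deployed and historical treatment policies, this integer is

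$$k=k(\Lambda,\varepsilon):=\min\{j\in\mathbb N:\ j\ge\Lambda,\ (\Lambda/j)^j\le\varepsilon\}.\tag{3}$$

It satisfies $k\le\lceil\max\{e\Lambda,\log(1/\varepsilon)\}\rceil$ and does not depend on $T$.

### 1.1 Our contribution

We make three contributions.

First, we prove a realization result for sum-of-squares relaxations. Posterior sampling from a pseudo-distribution over schedules is a genuine sequential rule. Its coverage and size agree with the values predicted by the relaxation, up to an error that can be certified from logged data (Proposition 1).

Second, we use this result to match the optimum of (2) within $\varepsilon$, with finite-sample coverage at every stage (Theorem 1). For bounded one-step policy ratios, time and sample size are $(kKT)^{O(k)}$. Spending an additional factor $K^{O(\ell)}$ of time reduces the sample size to $(kT/\ell)^{O(k)}T^{O(1)}\log K$.

Third, we show that the main features of this result are necessary. An efficient algorithm cannot return a fixed schedule unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2). For statistical query algorithms, the exponent must be of order $k$ throughout the tradeoff (Theorem 3).

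## 2 Preliminaries

### 2.1 Recap: self-consistent calibration

We use the model of Anonymous (2027). At stage $t$, a patient in state $S_t$ receives a treatment $A_t$ from a finite set $\mathcal A$. The outcome $Y_{t+1}\in\mathcal Y$ and the next state are drawn from an unknown transition law that depends on $(t,S_t,A_t)$. States are arbitrary and may contain the full history $H_t=(S_0,A_0,Y_1,\dots,S_t)$. We observe $N$ independent trajectories from the law $P_\mu$ generated by a historical policy $\mu_t(a\mid s)$.

Thresholds lie in a grid $\mathcal G$ of size $K\ge2$. Threshold $u$ gives the set $C_u(s,a)$ of outcomes with score at most $u$, and induces the treatment policy $\pi_{t,u}(a\mid s)$. Set sizes are normalized to $[0,1]$. The grid contains $\infty$, which gives the full set $\mathcal Y$.

**Assumption 1** (One-step overlap). *The policies $\mu_t$ and $\pi_{t,u}$ are known, and $\pi_{t,u}(a\mid s)\le\Gamma\mu_t(a\mid s)$ for all $t,u,s,a$.*

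### 2.2 Global efficiency

**Rules.** A *rule* $\sigma$ draws the stage-$t$ threshold $\hat q_t$ from a distribution $\sigma_t(\cdot\mid H_t)$. We also allow one of several rules to be selected at random on admission. Writing $P_\sigma$ for the induced law, define

$$\mathrm{Cov}_t(\sigma)=P_\sigma\{R_t\le\hat q_t\},\qquad \mathrm{Size}(\sigma)=\frac1T\sum_{t<T}\mathbb E_\sigma\,\mathrm{size}\big(C_{\hat q_t}(S_t,A_t)\big).$$

A schedule is a deterministic rule that ignores the history.

**Efficiency objective.** Let

$$\theta_{t,u}(s)=\sum_a\Big(\sqrt{\pi_{t,u}(a\mid s)}-\sqrt{\mu_t(a\mid s)}\Big)^2\in[0,2].$$

A schedule is *$\Lambda$-supported* if $\sum_t\theta_{t,q_t}(S_t)\le\Lambda$ holds $P_\mu$-almost surely. Let $\mathrm{OPT}_\Lambda$ be the value of (2) over $\Lambda$-supported schedules, or $1$ if none is feasible.

A restriction of this kind is natural, since importance sampling itself needs a sample size exponential in the divergence between the two laws (Chatterjee & Diaconis, 2018). It concerns only the benchmark, and the algorithm is not told which schedules satisfy it. It allows strong feedback at a few stages that differ from patient to patient. It also allows treatment probabilities to move by order $\sqrt{\Lambda/T}$ at every stage, in which case each patient is affected by all $T$ thresholds. Corollary 1 covers the bounded-weight assumption of Anonymous (2027).

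Throughout, $\Lambda\ge1$ and $0<\varepsilon<1$. Hence $k\ge2$, $\Lambda\le k$ and $1/\varepsilon\le k^k$.

## 3 How existing methods handle the choice of schedule

Three lines of work bear on problem (2).

**(i) Calibration under feedback.** Zheng & Jin (2026) characterize optimal sets for a single decision taken by a max–min rule. Prinster et al. (2026) calibrate a scalar policy parameter, and Yang et al. (2026) calibrate nested constraints in stage order. Li et al. (2025), Mahrous & Di Pietro (2026) and Farina & Perdomo (2026) use repeated deployments. Guarantees for nonmonotone risks follow from stability (Angelopoulos, 2026) or from simultaneous control over candidates (Angelopoulos et al., 2025; Aldirawi et al., 2026). The latter approach can be applied to (2), but it has $K^T$ candidates to examine.

**(ii) Policy search from logged trajectories.** Exhaustive search over a policy class can be statistically efficient (Kearns et al., 1999), while open-loop planning is NP-hard (Papadimitriou & Tsitsiklis, 1987). Backward induction is fast. Its guarantees, however, depend on knowing the comparator's state distribution (Bagnell et al., 2003) or on a correctly specified class (Sakaguchi, 2021). We assume neither.

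**(iii) Improper learning by convex relaxation.** The closest ideas come from learning theory. Hazan et al. (2012), Christiano (2014), Rakhlin & Sridharan (2015) and Barak & Moitra (2016) predict directly from semidefinite relaxations. Tradeoffs between data and computation appear in Daniely et al. (2013) and Raghavendra et al. (2017). In these prediction problems each query concerns a bounded number of variables, on which a pseudo-distribution is a true distribution. A patient trajectory may involve all $T$ variables, and each displayed threshold changes what happens next. Proposition 1 handles this situation.

Our construction uses pseudo-expectations (Lasserre, 2001) and their reweighting by squares (Barak et al., 2014). Truncating the square root of a likelihood is analogous to the simulation of many weak quantum queries by a few strong ones (Cleve et al., 2009).

## 4 Method

The method has two steps. We first define a convex relaxation of the set of schedules and show how to deploy its elements. We then optimize over the relaxation using historical trajectories.

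### 4.1 Deploying a pseudo-schedule

Fix $\ell\in\{1,\dots,T\}$ and put $d=18k$ and $D=2d+1$. Divide the stages into $b=\lceil T/w\rceil$ consecutive blocks of at most $w=\lceil\ell/d\rceil$ stages. For $\ell=1$, every block is a single stage. Let $\mathcal V_j$ be the span of the functions of $\boldsymbol q\in\mathcal G^T$ that depend on at most $j$ blocks.

A *pseudo-schedule* is a linear functional $\widetilde{\mathbb E}$ on $\mathcal V_{2D}$ such that

$$\widetilde{\mathbb E}1=1,\qquad \widetilde{\mathbb E}f^2\ge0\quad\text{for all }f\in\mathcal V_D.$$

Every distribution over schedules defines a pseudo-schedule. The converse fails in general.

**A low-degree likelihood.** For a given trajectory, define the following functions of $\boldsymbol q$:

$$\phi_t=\sqrt{\frac{\pi_{t,q_t}(A_t\mid S_t)}{\mu_t(A_t\mid S_t)}},\qquad \xi_t=\phi_t-1,\qquad\theta_t=\theta_{t,q_t}(S_t).$$

The likelihood ratio of $H_t$ under $\boldsymbol q$ is the square of $\prod_{h<t}(1+\xi_h)$. We truncate the expansion of this product. Let $g_t=1$ if the sum of $\theta_h$ over the stages $h\le t$ in the block of $t$ is at most $\Lambda$, and let $g_t=0$ otherwise. These gates serve only to control variance. Set

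$$p_t^{(j)}=\sum_{\substack{J\subseteq\{0,\dots,t-1\}\\|J|\le j}}\ \prod_{h\in J}g_h\xi_h,\qquad p_t=p_t^{(d)},\qquad e_t=p_t-g_t\,p_t^{(d-1)}.$$

Both $p_t$ and $e_t$ belong to $\mathcal V_d$ and are determined by $H_t$. Since $p_{t+1}=p_t+g_t\xi_tp_t^{(d-1)}$, we have

$$p_0=1,\qquad p_{t+1}=\phi_tp_t-\xi_te_t.\tag{4}$$

**The deployed rule.** We treat $\widetilde{\mathbb E}$ as a prior and $p_t^2$ as the likelihood of the treatments observed so far. The next threshold is drawn from the resulting posterior:

$$\sigma_t(u\mid H_t)=\frac{\widetilde{\mathbb E}\big[p_t^2\,\mathbf 1\{q_t=u\}\big]}{\widetilde{\mathbb E}[p_t^2]}.\tag{5}$$

Each numerator is the pseudo-expectation of a square, so (5) is a probability distribution. If the denominator vanishes, any distribution may be used. The rule conditions on earlier *treatments* and forgets the earlier *thresholds*. Conditioning on the thresholds would exhaust the degree of $\widetilde{\mathbb E}$ after $O(d)$ blocks.

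A *loss* is a function $c_t(u)\in[0,1]$ of $(u,S_t,A_t,Y_{t+1})$. Define three kinds of functions in $\mathcal V_D$:

$$F_t^c=\mathbb E_\mu\big[p_t^2\phi_t^2c_t(q_t)\big],\qquad \mathrm{Leak}=\sum_t\mathbb E_\mu[\theta_te_t^2],\qquad \mathrm{Load}=\sum_t\mathbb E_\mu[\theta_tp_t^2].$$

The first is the loss predicted by the truncated likelihood. The other two certify that prediction, as the next result shows. Its proof is in Appendix A.1.

**Proposition 1** (Realization). *Let $\widetilde{\mathbb E}$ be any pseudo-schedule and let $\sigma$ satisfy (5). Suppose that*

$$\omega:=\widetilde{\mathbb E}\,\mathrm{Leak}+\big(\widetilde{\mathbb E}\,\mathrm{Leak}\cdot\widetilde{\mathbb E}\,\mathrm{Load}\big)^{1/2}\le1.$$

*Then, for every stage and every loss,*

$$\big|\mathbb E_\sigma c_t(\hat q_t)-\widetilde{\mathbb E}F_t^c\big|\le5\sqrt\omega.$$

The bound has no factor of $T$. Supported schedules have small certificates, again regardless of $T$. Put $\eta=2^{-32}\varepsilon^8/\Lambda$.

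**Proposition 2** (Supported schedules are certified). *Every $\Lambda$-supported schedule satisfies $\mathrm{Leak}(\boldsymbol q)\le\eta$ and $\mathrm{Load}(\boldsymbol q)\le2\Lambda+2\eta$.*

The proof is in Appendix A.2.

### 4.2 Global calibration

Let $F_t^{\rm mis}$ and $F_t^{\rm size}$ correspond to the losses $\mathbf 1\{R_t>u\}$ and $\mathrm{size}(C_u(S_t,A_t))$. Appendix A.3 estimates these functions and the two certificates by clipped empirical averages. With $\gamma=\varepsilon^2/16$, we solve the following semidefinite program over pseudo-schedules:

$$\begin{aligned}\text{minimize}\quad&\frac1T\sum_t\widetilde{\mathbb E}\widehat F_t^{\rm size}\\ \text{subject to}\quad&\widetilde{\mathbb E}\widehat F_t^{\rm mis}\le\alpha+\gamma\ \ (t<T),\qquad \widetilde{\mathbb E}\,\widehat{\mathrm{Leak}}\le2\eta,\qquad\widetilde{\mathbb E}\,\widehat{\mathrm{Load}}\le3\Lambda.\end{aligned}\tag{6}$$

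With probability $3\gamma/\alpha$, a new patient receives full sets throughout. Otherwise the patient receives thresholds drawn from (5). Algorithm 1 in Appendix B gives the complete procedure.

**Theorem 1** (Coverage and global efficiency). *There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds, $0<\varepsilon\le\alpha<1$, $\delta\in(0,1)$ and $\ell\in\{1,\dots,T\}$. Given*

$$N=\big\lceil(\Gamma kT/\ell)^{Ck}\,T^C\log(K/\delta)\big\rceil$$

*historical trajectories, Algorithm 1 returns a rule $\widehat\sigma$ such that, with probability at least $1-\delta$,*

$$\min_{t<T}\mathrm{Cov}_t(\widehat\sigma)\ge1-\alpha,\qquad\mathrm{Size}(\widehat\sigma)\le\mathrm{OPT}_\Lambda+\varepsilon.\tag{7}$$

*Calibration, and the computation of each deployed threshold, take time polynomial in $N$, $|\mathcal A|$ and $K^{\ell+k}$.*

For $\ell=1$ and fixed $\Lambda$ and $\varepsilon$, both time and sample size are polynomial in $T$, $K$ and $\Gamma$. Under bounded cumulative weights, the benchmark can be taken to be every schedule.

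**Corollary 1** (Bounded weights). *Suppose in addition that $\prod_{t<T}\phi_t^2\le B$ holds $P_\mu$-almost surely for every schedule. With $\Lambda=1+36\Gamma\log(B/\varepsilon)$, the sample size and time of Theorem 1 suffice to obtain, with probability at least $1-\delta$, coverage at least $1-\alpha$ at every stage and size within $2\varepsilon$ of the unrestricted optimum of (2). Here $k=O(\Gamma\log(eB/\varepsilon))$.*

Both results are proved in Appendix A.4. The proof of Theorem 1 uses only that size is a loss in $[0,1]$. Dropping the coverage constraints therefore gives the same bounds for learning a dynamic treatment regime that competes with the best $\Lambda$-supported choice among $K$ candidate policies per stage, with no realizability assumption.

## 5 Lower bounds

### 5.1 Setup

Both lower bounds use one family of problems, with $T=2m$, $\mathcal A=\{-1,1\}$, uniform $\mu$ and $\mathcal G=\{1,2,\infty\}$.

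**Feedback.** Each patient has a set $J\subseteq\{0,\dots,m-1\}$ of responsive stages, recorded in the state. Let $\chi(1)=-1$ and $\chi(2)=\chi(\infty)=1$. For $t\in J$, put

$$\pi_{t,u}(a\mid s)=\frac{1+\lambda\chi(u)a}{2},\qquad 0<\lambda\le1,$$

so that wider sets encourage treatment. At all other stages, $\pi_{t,u}=\mu_t$. Thus $\Gamma=2$. Since $|\sqrt{1+y}-1|\le|y|$, every schedule satisfies $\sum_t\theta_t\le|J|\lambda^2$.

The state keeps a running product of the treatments given at stages in $J$, whose final value is $A^J=\prod_{t\in J}A_t$. On reaching stage $m$, the patient receives a permanent label $Z\in\{-1,1\}$, where $-1$ means unstable.

**Prediction sets.** Let $\mathcal Y=[-1,1]$ and let size be half the length. The score is $|y|$ divided by a scale. The scale is $1/4$ for an unstable patient at stages $t\ge m$, and a small number $\beta\le1/4$ otherwise. Independently at each stage, the outcome is half the scale with probability $1-\alpha$ and three times the scale otherwise. Every rule therefore satisfies the coverage requirement, and

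$$\mathrm{Size}(\sigma)\ge\tfrac18P_\sigma\{Z=-1\}=\tfrac1{16}(1-\mathbb E_\sigma Z).\tag{8}$$

A schedule with finite thresholds and $q_t=1$ for $t\ge m$ exceeds this bound by at most $2\beta$.

### 5.2 Results

**Fixed schedules.** Dependence on the patient's history cannot be removed from Theorem 1.

**Theorem 2.** *Consider problems with two treatments, $K=3$, cumulative weights at most $8$, and all schedules $3$-supported.*

*(a) Even with exact population quantities, the ratio of the greedy schedule's size to $\mathrm{OPT}_3$ can be arbitrarily large.*

*(b) Fix any $c\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm returns a schedule of size at most $c\,\mathrm{OPT}_3+1/20$ with probability at least $2/3$, even when it is given the environment.*

**The exponent and the tradeoff.** A statistical query algorithm (Kearns, 1998) adaptively submits functions $f$ from trajectories to $[-1,1]$. It receives $\mathbb E_\mu f$ up to an additive tolerance, whose inverse square plays the role of the sample size. Algorithm 1 is of this type.

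**Theorem 3.** *Let $\Lambda\ge1$, $0<\varepsilon\le10^{-5}$ and $k=k(\Lambda,\varepsilon)$. Let $T\ge80k^2$ be even and let $\ell\ge2k$. Consider any randomized algorithm that makes at most $2^\ell/10$ queries of tolerance $(8\ell/T)^{(k-1)/2}$ and returns an arbitrary rule. There are a problem from Section 5.1, with all schedules $\Lambda$-supported, and admissible answers to the queries, for which the returned rule has size greater than $\mathrm{OPT}_\Lambda+\varepsilon$ with probability at least $4/5$.*

To compare the bounds, fix $k$ and take $\ell=T^a$ with $0<a<1$. In time $\exp(O(T^a))$, Theorem 1 uses $T^{O((1-a)k)+O(1)}$ trajectories. With $2^{T^a}/10$ queries, Theorem 3 requires an effective sample size of order $T^{(1-a)(k-1)}$. The exponents agree up to absolute constants, in their dependence on $\Lambda$, $\varepsilon$ and $a$. The proofs are in Appendices A.5 and A.6.

## 6 Discussion & Future Work

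Under treatment feedback, finding the best schedule and performing as well as it have different complexities. The first is NP-hard under very good overlap. The second takes polynomial time for fixed overlap and accuracy. Overlap thus has a computational role as well as its usual statistical one: it limits how much a trajectory can reveal about the schedule, and this makes a relaxation deployable.

Two questions remain. One is the sharp constant in the exponent. The other is whether the same guarantee holds when the historical policy and the clinician's response must be estimated.

## Appendix

## A Mathematical Proofs

Assumption 1 gives $\mathbb E_\mu[\phi_t^2\mid H_t]=1$. Consequently,

$$\mathbb E_\mu[\xi_t^2\mid H_t]=\theta_t,\qquad\mathbb E_\mu[\xi_t\mid H_t]=-\theta_t/2,\qquad\mathbb E_\mu[\phi_t\xi_t\mid H_t]=\theta_t/2.\tag{9}$$

We use three elementary properties of a pseudo-schedule.

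- It is linear on a finite-dimensional space, so it commutes with expectations over trajectories.
- The form $\widetilde{\mathbb E}[ff']$ is positive semidefinite on $\mathcal V_D$. The Cauchy–Schwarz and triangle inequalities therefore hold for $\|f\|=(\widetilde{\mathbb E}f^2)^{1/2}$.
- If $f$ depends on at most $D$ blocks, then $|\widetilde{\mathbb E}f|\le\max|f|$. Indeed, both $\max|f|+f$ and $\max|f|-f$ are squares of elements of $\mathcal V_D$.

### A.1 Proof of Proposition 1

We compare the true likelihood ratio of the rule with the one predicted by the pseudo-schedule. The comparison uses the triangular discrimination and its derivative in the second argument:

$$\Delta(W,L)=\frac{(W-L)^2}{W+L},\qquad\zeta(W,L)=1-\frac{4W^2}{(W+L)^2}\in[-3,1].$$

We set $\Delta(0,0)=0$ and $\zeta(0,0)=1$.

**Lemma 1.** *For all $W,L,L',\kappa\ge0$,*

$$\Delta(\kappa W,L')\le\kappa\Delta(W,L)+\zeta(W,L)(L'-\kappa L)+4\big(\sqrt{L'}-\sqrt{\kappa L}\big)^2.$$

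*Proof.* If $\kappa=0$, the claim reads $L'\le(\zeta+4)L'$, which is true. Otherwise, homogeneity reduces the claim to $\kappa=1$. If $W=0$, then $\zeta=1$ and $\Delta(0,L)=L$, so the claim holds.

Suppose $W>0$, and write $s=W+L$ and $s'=W+L'$. From $\Delta(W,L)=s-4W+4W^2/s$ we obtain

$$\Delta(W,L')-\Delta(W,L)-\zeta(W,L)(L'-L)=\frac{4W^2(L'-L)^2}{s^2s'}.$$

By Cauchy–Schwarz, $W(\sqrt{L'}+\sqrt L)^2\le ss'$. Since also $W\le s$, the right-hand side is at most $4(\sqrt{L'}-\sqrt L)^2$. □

*Proof of Proposition 1.* Let $\phi_{t,u}$ denote $\phi_t$ at $q_t=u$, and define

$$\kappa_t=\sum_u\sigma_t(u\mid H_t)\phi_{t,u}^2,\qquad W_t=\prod_{h<t}\kappa_h,\qquad L_t=\widetilde{\mathbb E}p_t^2.$$

Then $W_t$ is the likelihood ratio of $H_t$ under $P_\sigma$ relative to $P_\mu$. Moreover, $\mathbb E_\mu[\kappa_t\mid H_t]=1$ and $W_0=L_0=1$.

By (5), every function $f$ on $\mathcal G$ satisfies

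$$\widetilde{\mathbb E}[p_t^2f(q_t)]=L_t\sum_u\sigma_t(u\mid H_t)f(u).\tag{10}$$

This remains true when $L_t=0$, because the numerators in (5) are nonnegative and sum to $L_t$. In particular, $\|\phi_tp_t\|^2=\kappa_tL_t$.

Put $x_t=\|\sqrt{\theta_t}\,e_t\|^2$ and $y_t=\|\sqrt{\theta_t}\,p_t\|^2$. Both are determined by $H_t$. Equation (4), the triangle inequality and (9) give

$$\mathbb E_\mu\Big[\big(\sqrt{L_{t+1}}-\sqrt{\kappa_tL_t}\big)^2\,\Big|\,H_t\Big]\le\mathbb E_\mu\big[\|\xi_te_t\|^2\mid H_t\big]=x_t.\tag{11}$$

Squaring (4) and using (9) gives

$$\big|\mathbb E_\mu[L_{t+1}-\kappa_tL_t\mid H_t]\big|=\big|\widetilde{\mathbb E}[\theta_t(e_t^2-p_te_t)]\big|\le x_t+\sqrt{x_ty_t}.\tag{12}$$

We have $\sum_t\mathbb E_\mu x_t=\widetilde{\mathbb E}\,\mathrm{Leak}$ and $\sum_t\mathbb E_\mu y_t=\widetilde{\mathbb E}\,\mathrm{Load}$. Cauchy–Schwarz therefore gives $\sum_t\mathbb E_\mu[x_t+\sqrt{x_ty_t}]\le\omega$. Summing (12) shows that $\mathbb E_\mu L_t\le1+\omega$.

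Now apply Lemma 1 to $(W_t,L_t,L_{t+1},\kappa_t)$. The factor $\zeta(W_t,L_t)$ is determined by $H_t$, so (11) and (12) yield

$$\mathbb E_\mu\Delta(W_{t+1},L_{t+1})\le\mathbb E_\mu\Delta(W_t,L_t)+7\,\mathbb E_\mu[x_t+\sqrt{x_ty_t}].$$

Hence $\mathbb E_\mu\Delta(W_t,L_t)\le7\omega$ at every stage, and

$$\mathbb E_\mu|W_t-L_t|\le\big(\mathbb E_\mu\Delta(W_t,L_t)\cdot\mathbb E_\mu[W_t+L_t]\big)^{1/2}\le\sqrt{7\omega(2+\omega)}\le5\sqrt\omega.$$

Finally, a change of measure and (10) give

$$\mathbb E_\sigma c_t(\hat q_t)-\widetilde{\mathbb E}F_t^c=\mathbb E_\mu\Big[(W_t-L_t)\sum_u\sigma_t(u\mid H_t)\phi_{t,u}^2c_t(u)\Big].$$

The inner sum lies in $[0,\kappa_t]$, and $\kappa_t$ has conditional mean one. The absolute value of the difference is thus at most $\mathbb E_\mu|W_t-L_t|$. □

### A.2 Proof of Proposition 2

*Proof.* Fix a $\Lambda$-supported schedule. All gates equal one almost surely. Write

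$$G_t(z)=\prod_{h<t}(1+z\xi_h)=\sum_iG_{t,i}z^i.$$

Then $p_t=\sum_{i\le d}G_{t,i}$ and $e_t=G_{t,d}$.

Let $r^2=d/(3\Lambda)\ge6$, and let $z$ be a complex number with $|z|=r$. By (9),

$$\mathbb E_\mu\big[|1+z\xi_t|^2\mid H_t\big]=1+\theta_t(r^2-\operatorname{Re}z)\le1+2r^2\theta_t.$$

Put $\Lambda_t=\sum_{h<t}\theta_h$, and note that $\Lambda_{t+1}$ is determined by $H_t$. Since $1+2r^2\theta_t+\theta_t\le e^{3r^2\theta_t}$,

$$\mathbb E_\mu\big[|G_{t+1}(z)|^2e^{-3r^2\Lambda_{t+1}}\mid H_t\big]+\theta_t|G_t(z)|^2e^{-3r^2\Lambda_{t+1}}\le|G_t(z)|^2e^{-3r^2\Lambda_t}.$$

Take expectations, sum over $t$, and use $\Lambda_{t+1}\le\Lambda$. This gives $\sum_t\mathbb E_\mu[\theta_t|G_t(z)|^2]\le e^{3r^2\Lambda}=e^d$. Averaging over the circle $|z|=r$ yields

$$\sum_ir^{2i}\sum_t\mathbb E_\mu[\theta_tG_{t,i}^2]\le e^d.\tag{13}$$

Keeping only the term $i=d$,

$$\mathrm{Leak}(\boldsymbol q)\le e^dr^{-2d}=\Big(\frac{e\Lambda}{6k}\Big)^{18k}\le2^{-18k}\varepsilon^{18}\le\eta.$$

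The last step uses $\Lambda\le2^k$ and $k\ge2$.

Next, $\sum_{i>d}r^{-2i}\le r^{-2d}$. Cauchy–Schwarz and (13) therefore give

$$\sum_t\mathbb E_\mu\big[\theta_t(G_t(1)-p_t)^2\big]\le e^dr^{-2d}\le\eta.$$

The variable $G_t(1)^2$ is the likelihood ratio of $H_t$ under $\boldsymbol q$, and $P_{\boldsymbol q}\ll P_\mu$. Hence

$$\sum_t\mathbb E_\mu[\theta_tG_t(1)^2]=\mathbb E_{\boldsymbol q}\sum_t\theta_t\le\Lambda.$$

The last two displays imply $\mathrm{Load}(\boldsymbol q)\le2\Lambda+2\eta$. □

### A.3 Uniform accuracy over pseudo-schedules

**Lemma 2.** *With $N$ as in Theorem 1, one can compute estimates in $\mathcal V_D$ of $\mathrm{Leak}$, $\mathrm{Load}$, and all $F_t^{\rm mis}$ and $F_t^{\rm size}$, with the following property. With probability at least $1-\delta$, each of these functions $F$ satisfies $|\widetilde{\mathbb E}(\widehat F-F)|\le\eta$ for every pseudo-schedule.*

*Proof.* **Local decomposition.** For a set $U$ of at most $d$ blocks and $j\in\{d-1,d\}$, let $p_t^{(j),U}$ collect the terms of $p_t^{(j)}$ whose index set $J$ meets exactly the blocks in $U$. Put

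$$p_t^U=p_t^{(d),U},\qquad e_t^U=p_t^{(d),U}-g_t\,p_t^{(d-1),U}.$$

There are $M\le(b+1)^d$ such sets $U$, and $p_t=\sum_Up_t^U$ and $e_t=\sum_Ue_t^U$.

There are four integrands to consider at each stage: $p_t^2\phi_t^2c_t(q_t)$ for the two losses, $\theta_te_t^2$, and $\theta_tp_t^2$. Each is a sum of $M^2$ *local terms* of the form $a\,p_t^Up_t^{U'}$ or $a\,e_t^Ue_t^{U'}$. Here $|a|\le2\Gamma$, and $a$ depends on the schedule only through $q_t$. A local term depends on at most $2d+1=D$ blocks, namely those in $U\cup U'$ and the block of $t$.

**Moments.** Fix any schedule, supported or not, and a set $I$ of at most $d$ blocks. Let $G^I(z)$ be the product of $1+zg_h\xi_h$ over the stages $h<t$ in these blocks. The gates ensure that $\sum g_h\theta_h\le d\Lambda$ over these stages.

Take $|z|=r:=1/(4\Gamma\Lambda)$ and write $|1+z\xi_h|^2=1+y$. Since $r|\xi_h|\le1$, we have $|y|\le3r|\xi_h|$. By (9), $\mathbb E_\mu[y\mid H_h]\le2r\theta_h$. As $g_h$ is determined by $H_h$,

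$$\mathbb E_\mu\big[|1+zg_h\xi_h|^4\mid H_h\big]\le1+13r\,g_h\theta_h.$$

The partial products of $|1+zg_h\xi_h|^4e^{-13rg_h\theta_h}$ thus form a supermartingale, and

$$\mathbb E_\mu|G^I(z)|^4\le e^{13rd\Lambda}\le e^{4d}.$$

By Cauchy's formula and Minkowski's inequality, the coefficient of $z^i$ in $G^I$ has $L^4(P_\mu)$ norm at most $e^dr^{-i}$. For $j\le d$, the sum of the coefficients of order at most $j$ therefore has norm at most $2(4e\Gamma\Lambda)^d$.

By inclusion–exclusion, $p_t^{(j),U}$ is the alternating sum of these quantities over $I\subseteq U$. Hence $p_t^U$ and $e_t^U$ have $L^4$ norms at most $4(8e\Gamma\Lambda)^d$. Every local term $X$ consequently satisfies

$$\mathbb E_\mu X^2\le v:=2^{10}\Gamma^2(8e\Gamma\Lambda)^{4d}.$$

**Estimation.** Let $\tau=\eta/(TM^2)$. For each local term, and each assignment of thresholds to its blocks, clip $X$ to $[-v/\tau,v/\tau]$ and take the empirical mean. The number of these averages is at most $Q=4TM^2K^{wD}$.

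Clipping changes an expectation by at most $\tau\,\mathbb E_\mu X^2/(4v)\le\tau/4$. By Hoeffding's inequality, all averages are within $\tau/2$ of their expectations with probability at least $1-\delta$, provided that

$$N\ge8v^2\tau^{-4}\log(2Q/\delta).$$

We have $b\le dT/\ell+1$, $wD\le3(\ell+d)$, $\Lambda\le k$ and $1/\varepsilon\le k^k$. The sample size in Theorem 1 therefore suffices when $C$ is large enough.

Define each estimate by summing the estimates of its local terms. The error of one local term is a function of at most $D$ blocks and is bounded by $\tau$. Its pseudo-expectation is therefore at most $\tau$ in absolute value. Each target function has at most $TM^2$ local terms, which proves the claim. □

### A.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Work on the event of Lemma 2. Call a pseudo-schedule *certified* if $\widetilde{\mathbb E}\,\mathrm{Leak}\le4\eta$ and $\widetilde{\mathbb E}\,\mathrm{Load}\le4\Lambda$. In that case

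$$\omega\le8\sqrt{\eta\Lambda}=2^{-13}\varepsilon^4,\qquad5\sqrt\omega+\eta\le\gamma.$$

By Proposition 1 and Lemma 2, a certified pseudo-schedule and its rule satisfy

$$\big|\mathbb E_\sigma c_t(\hat q_t)-\widetilde{\mathbb E}\widehat F_t^c\big|\le\gamma\tag{14}$$

at every stage, for both miscoverage and size.

**Coverage.** If Algorithm 1 returns full sets, coverage is one. Otherwise its pseudo-schedule violates the constraints of (6) by at most $\eta$, and so is certified by Lemma 2. By (14), rule (5) has miscoverage at most $\alpha+3\gamma$. After mixing with full sets, miscoverage is at most

$$(1-3\gamma/\alpha)(\alpha+3\gamma)\le\alpha.$$

**Size.** If no supported schedule satisfies (1), there is nothing to prove. Otherwise let $\boldsymbol q^\star$ attain $\mathrm{OPT}_\Lambda$. Evaluation at $\boldsymbol q^\star$ is a pseudo-schedule, and $\boldsymbol q^\star$ itself is a rule satisfying (5) for it. Proposition 2, Lemma 2 and (14) show that this pseudo-schedule is feasible for (6), with objective at most $\mathrm{OPT}_\Lambda+\gamma$.

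The objective of every pseudo-schedule is at least $-\eta$, because $\widetilde{\mathbb E}F_t^{\rm size}\ge0$. The point found in step 2 of Algorithm 1 therefore has objective at most $\mathrm{OPT}_\Lambda+\gamma+\eta$. Its largest violation is at most $\eta(1+\gamma+2\eta)/3\le\eta$, so it is accepted.

By (14), its rule has size at most $\mathrm{OPT}_\Lambda+3\gamma$. Mixing with full sets adds at most $3\gamma/\alpha\le3\varepsilon/16$, which proves (7). The running time is established in Appendix B. □

*Proof of Corollary 1.* Let $\bar\theta_t=\max_u\theta_{t,u}(S_t)$. We first show that every schedule satisfies

$$P_{\boldsymbol q}\Big\{\sum_t\bar\theta_t>\Lambda\Big\}\le\sqrt B\,e^{-\Lambda/(36\Gamma)}\le\varepsilon.\tag{15}$$

Let $y_t=\max_u\phi_{t,u}\le\sqrt\Gamma$. There are finitely many schedules, so $\prod_ty_t\le\sqrt B$ almost surely. Fix $t$, and write $x=\phi_{t,q_t}$ and $y=y_t$. Let $\mathbb E$ denote $\mathbb E_\mu[\,\cdot\mid H_t]$. With the convention $0/0=0$, set

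$$m_t:=\mathbb E_{\boldsymbol q}[1/y\mid H_t]=\mathbb E[x^2/y]=1-\mathbb Ef,\qquad f=\frac{(1-x)^2}2+\frac{x(y-x)}y.$$

If $x<1/2$, then $f\ge1/8$. If $x\ge1/2$, then $f\ge(y^2-x^2)/(4\Gamma)$. In both cases $y^2-x^2\le8\Gamma f$. For any $u$, the identity $\mathbb E\phi_{t,u}^2=\mathbb Ex^2$ gives

$$\mathbb E(\phi_{t,u}-x)^2\le\mathbb E|\phi_{t,u}^2-x^2|=2\,\mathbb E(\phi_{t,u}^2-x^2)_+\le16\Gamma\,\mathbb Ef.$$

Combining this with $(1-x)^2\le2f$ yields $\bar\theta_t\le(32\Gamma+4)\mathbb Ef\le36\Gamma(1-m_t)$. Thus $m_t\le e^{-\bar\theta_t/(36\Gamma)}$. The product $\prod_t(y_tm_t)^{-1}$ has mean one under $P_{\boldsymbol q}$, so Markov's inequality gives (15).

Call a patient *retired* at stage $t$ if $\sum_{h\le t}\bar\theta_h>\Lambda$, and add this running sum to the state. Define a modified problem in which, for a retired patient, every threshold induces $\mu_t$, has zero miscoverage and has size one. The historical law is unchanged, and every schedule is now $\Lambda$-supported.

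The two problems agree until retirement. A schedule satisfying (1) therefore remains feasible in the modified problem, and by (15) its size grows by at most $\varepsilon$. Apply Theorem 1 to the modified problem, and deploy the resulting rule with threshold $\infty$ after retirement. Its coverage equals its coverage in the modified problem, and its size is no larger. □

### A.5 Proof of Theorem 2

*Proof.* Take a system of equations $\prod_{t\in J}x_t=y$ in variables $x\in\{-1,1\}^m$, with $|J|=3$. In Section 5.1, let $\lambda=1$. Put a uniformly random equation $(J,y)$ in the initial state, and set $Z=yA^J$. The environment has a description of polynomial size, cumulative weights are at most $8$, and every schedule is $3$-supported. Under a schedule $\boldsymbol q$, the probability of $Z=-1$ is the fraction of equations violated by the assignment $x_t=\chi(q_t)$.

(a) Use the single equation $x_0x_1x_2=1$. Threshold $1$ is feasible and gives the smallest sets at every stage, so the greedy method always selects it. Every patient then becomes unstable, and the size is at least $1/8$. Using threshold $2$ at the first three stages instead gives size at most $2\beta$. Let $\beta\to0$.

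(b) Håstad (2001) proved the following for every fixed $\beta\in(0,1/4)$. It is NP-hard to distinguish such systems in which some assignment violates at most a fraction $\beta$ of the equations from those in which every assignment violates at least a fraction $1/2-\beta$.

In the first case, $\mathrm{OPT}_3\le3\beta$. By (8), a schedule of size at most $c\,\mathrm{OPT}_3+1/20$ gives an assignment violating at most a fraction $24c\beta+2/5$. For small $\beta$, this is less than $1/2-\beta$. Checking the assignment distinguishes the two cases. □

### A.6 Proof of Theorem 3

The argument adapts the statistical query analysis of planted constraints by Feldman et al. (2018). We use the hypercontractive inequality: a polynomial $\Phi$ of degree at most $j$ in independent uniform signs satisfies $\|\Phi\|_p\le(p-1)^{j/2}\|\Phi\|_2$ for $p\ge2$ (O'Donnell, 2014, Chapter 9).

*Proof.* Put $j=k-1$, $\lambda^2=\min\{1,\Lambda/j\}$ and $\beta=\varepsilon$. Minimality in (3) gives $\lambda^j\ge\sqrt\varepsilon$. Also $\lambda^2\ge1/j$ and $j\lambda^2\le\Lambda$. Let $J$ be a uniformly random $j$-element subset of $\{0,\dots,m-1\}$. Every schedule is then $\Lambda$-supported.

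For $x\in\{-1,1\}^m$, write $x^J=\prod_{t\in J}x_t$. In environment $x$, the label is $Z=x^JA^J$ with probability $3/4$, and its negative otherwise. In the null environment, $Z$ is an independent uniform sign. The historical law $P_x$ has density $1+\frac12Zx^JA^J$ with respect to the null historical law $P_0$.

In environment $x$, choose finite thresholds with $\chi(q_t)=x_t$ for $t<m$ and $q_t=1$ afterwards. This schedule has $\mathbb E_{\boldsymbol q}Z=\lambda^j/2$, so

$$\mathrm{OPT}_\Lambda\le\tfrac1{16}\big(1-\lambda^j/2\big)+2\varepsilon.\tag{16}$$

Now draw $x$ uniformly. Consider any polynomial

$$\Phi(x)=\binom mj^{-1}\sum_{|J|=j}c_Jx^J,\qquad|c_J|\le1.\tag{17}$$

It satisfies $\|\Phi\|_2^2\le\binom mj^{-1}\le(j/m)^j$. Hypercontractivity with $p=\ell/j\ge2$ gives $\|\Phi\|_p\le(\ell/m)^{j/2}$. Markov's inequality for the $p$-th and second moments then yields

$$\mathbb P\big\{|\Phi|>(8\ell/T)^{j/2}\big\}\le2^{-\ell},\qquad\mathbb P\big\{|\Phi|>\lambda^j/2\big\}\le4(j^2/m)^j\le\tfrac1{10}.\tag{18}$$

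Fix the algorithm's random seed, and run it with every query $f$ answered by $\mathbb E_0f$. The resulting queries and output rule $\sigma$ do not depend on $x$.

For each query, $\mathbb E_xf-\mathbb E_0f$ has the form (17), with $c_J=\frac12\mathbb E_0[fZA^J\mid J]$. By the first bound in (18), all these answers are admissible in environment $x$ with probability at least $9/10$.

The law of $(J,A^J)$ under $\sigma$ does not depend on $x$. In environment $x$ we therefore have $\mathbb E_\sigma Z=\Phi(x)/2$, where $\Phi$ has the form (17) with $c_J=\mathbb E_\sigma[A^J\mid J]$. By the second bound in (18), $\mathbb E_\sigma Z\le\lambda^j/4$ with probability at least $9/10$. On this event, (8) and (16) give

$$\mathrm{Size}(\sigma)-\mathrm{OPT}_\Lambda\ge\frac{\sqrt\varepsilon}{64}-2\varepsilon>\varepsilon.$$

Let the oracle in environment $x$ return $\mathbb E_0f$ whenever that answer is admissible, and $\mathbb E_xf$ otherwise. Averaged over $x$ and the seed, the algorithm fails with probability at least $4/5$. It therefore fails with at least that probability for some $x$. □

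## B Algorithm and Computational Complexity

**Algorithm 1** (Global self-consistent calibration).

1. Compute the estimates of Lemma 2 from the historical trajectories.
2. Over all pseudo-schedules, minimize the objective of (6) plus $3/\eta$ times its largest constraint violation, to additive accuracy $\eta$. A satisfied constraint has violation zero.
3. If the largest violation exceeds $\eta$, return the rule that always displays $\infty$.
4. Otherwise, return the rule that displays $\infty$ throughout with probability $3\gamma/\alpha$, and follows (5) with the remaining probability.

**Computational complexity.** We count arithmetic operations and evaluations of the policies, scores and sizes. The space $\mathcal V_{2D}$ has dimension at most

$$n_0=(b+1)^{2D}K^{2Dw}=(kT/\ell)^{O(k)}K^{O(\ell+k)}.$$

Each local term is computed by multiplying polynomials truncated at degree $d$ and applying inclusion–exclusion. Step 1 is therefore polynomial in $N$, $T$, $|\mathcal A|$ and $n_0$.

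For step 2, use a product basis of $\mathcal V_{2D}$ that is orthonormal under the uniform distribution on schedules. Represent $\widetilde{\mathbb E}$ by its values on the nonconstant basis elements. Positivity is then one linear matrix inequality, with coefficients bounded by a polynomial in $n_0$. Its matrix is the identity at the origin, so the set of pseudo-schedules contains a ball of radius $n_0^{-O(1)}$. Each basis element is a product of two functions of at most $D$ blocks, so by Cauchy–Schwarz the set lies in a ball of radius $n_0^{O(1)}$. The ellipsoid method thus performs this convex minimization in polynomial time (Grötschel et al., 1988).

At deployment, expanding $p_t^2$ into local terms evaluates (5) in time polynomial in $T$, $|\mathcal A|$ and $n_0$. All of these costs are polynomial in $N$, $|\mathcal A|$ and $K^{\ell+k}$.

The algorithm uses the data only through the $Q$ clipped averages of Lemma 2. It is therefore a statistical query algorithm with tolerance $\tau^2/(2v)$.

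## C Limitations

The results are theoretical. The constants are not optimized, and the semidefinite program is too large for direct clinical use. The gain over enumeration arises for long horizons, when $k$ is small compared with $T$.

We assume known policies and bounded set sizes. As in the model of Anonymous (2027), the clinician's response depends on the state and the current threshold only. The deployed rule is randomized, and it gives full sets to a small fraction of patients in order to remove the approximation error from the coverage guarantee. Finally, Theorem 3 is unconditional only for statistical query algorithms.
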